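# A Zero–One Law for Replacing Arbitrary Channels, Assuming Indistinguishability Obfuscation and One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Refinement orders certify that a mechanism $A$ may be replaced by a mechanism $B$. We study replacement against efficient adversaries, for arbitrary channels with exponentially many inputs and outputs. Assuming indistinguishability obfuscation and one-way functions secure against non-uniform circuits, we prove that only two cases occur. In the first, $B$ is computationally indistinguishable from a post-processing of $A$. It then inherits computational differential privacy in every non-adaptive context, provided that the guarantee for $A$ tolerates unbounded preprocessing of its outputs. In the second, there is a context, efficient given samples from a prior, in which $A$ hides the secret completely and $B$ discloses it for infinitely many values of the security parameter $\lambda$. The main tool is a direct product theorem: under the same assumptions, obfuscation hides any conjunction of $\lambda^{\Omega(1)}$ independent evasive circuits. With exponentially hard one-way functions, any super-constant number of circuits suffices. For a constant number, we rule out polynomial-time black-box proofs.

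**Keywords:** quantitative information flow; computational differential privacy; refinement orders; evasive obfuscation

## 1. Introduction

Systems that handle sensitive data are built from randomized components, and components get replaced. Quantitative Information Flow (QIF) and Differential Privacy (DP) both offer tests for whether a replacement is harmless. Chatzikokolakis, Fernandes and Palamidessi [1] arranged three such tests in a strict hierarchy: average-case refinement $\sqsubseteq^{\rm avg}$, max-case refinement $\sqsubseteq^{\max}$ and privacy-based refinement $\sqsubseteq^{\rm prv}$. When a test fails, they obtain an adversary who prefers the new mechanism. They leave aside whether that adversary matters.

This raises two questions. Which order does safe replacement require, and how much damage can its failure cause? The theory in [1] concerns explicit matrices and unbounded adversaries. Deployed mechanisms are programs with exponentially large matrices, and they run alongside cryptography. The next two examples show the effect of each difference. Their cryptographic claims assume indistinguishability obfuscation (iO) and one-way functions.

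**Example 1.** *Consider the local mechanisms*

$$A=\frac1{36}\begin{pmatrix}6&3&3&2&5&5&12\\3&6&3&5&2&5&12\\3&3&6&5&5&2&12\end{pmatrix},\qquad B=\frac1{36}\begin{pmatrix}16&10&10\\10&16&10\\10&10&16\end{pmatrix}.$$

*Passing from $A$ to $B$ lowers $\varepsilon$ from $\ln(5/2)$ to $\ln(8/5)$, and $A\sqsubseteq^{\max}B$. The change even preserves every statistical $(\varepsilon,\delta)$ guarantee in every non-adaptive context. However, it raises the probability of guessing a uniform input from $5/12$ to $4/9$. Because of this small gap, some efficient program hides its secret from efficient observers when it calls $A$, and discloses the whole secret when it calls $B$.*

**Example 2.** *Let $\mathbb F$ be the field with $2^\lambda$ elements, and view $x\in\mathbb F^3$ also as a vector of $3\lambda$ bits. For uniform $v_1,v_2\in\mathbb F$ and $u\in\{0,1\}^{3\lambda}$, let*

$$A(x)=x+(v_1,v_2,v_1v_2),\qquad B(x)=(u,\langle u,x\rangle).$$

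*If we cut the input alphabet, or the output alphabet of $B$, down to polynomial size in any way, then $B$ becomes a post-processing of $A$ up to an exponentially small error. A theory of small alphabets therefore sees nothing wrong with this replacement. Yet here too an efficient program hides everything with $A$ and discloses everything with $B$.*

To handle pairs like the second, we must obfuscate a test for an arbitrary gain function with exponentially many actions. This is an instance of obfuscating *evasive* circuits, that is, random circuits that accept each fixed input with negligible probability. We show that independent repetition makes that problem solvable from iO, without any structure in the circuits or their distributions.

### 1.1. Contribution

- We prove a direct product theorem. Assuming iO and one-way functions, the obfuscated conjunction of $\lambda^{\Omega(1)}$ independent evasive circuits is indistinguishable from an obfuscated zero circuit (Theorem 2 and Corollary 1).
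- We locate the amount of repetition needed. Any super-constant number of circuits suffices if the one-way function is exponentially hard. No constant number admits a polynomial-time black-box proof (Theorem 3).
- Under iO and one-way functions, we amplify any inverse-polynomial advantage of an efficient attack on $B$ over the optimal attack on $A$, for any efficient gain function, into total disclosure (Theorem 4).
- We deduce the zero–one law stated in the abstract (Theorem 5), and a matching characterization of simulation-based computational DP (Corollary 2).

### 1.2. Related Work

The equivalence between post-processing and the leakage order goes back to Blackwell [2], and in QIF to [3,4]. It is known that comparing only binary decisions gives a weaker order [5], and Example 1 is of that kind. Computational DP is due to Mironov, Pandey, Reingold and Vadhan [6]. Our order is modelled on their simulation-based definition.

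The closest work concerns wiretap coding over fixed finite channels. Ishai, Korb, Lou and Sahai [7] used idealized obfuscation to obtain secrecy whenever the receiver's channel is not a post-processing of the eavesdropper's. Ishai, Jain, Lou, Sahai and Zhandry [8] obtained this for binary inputs from iO and injective pseudorandom generators. We take from [7] the idea of publishing an obfuscated statistical test. We take from [8] the proof pattern of rewriting that test as a list decoder followed by a check for a hidden value. Our contribution is a decoder that works for arbitrary tests and distributions, and hence for exponentially large channels.

Evasive obfuscation was introduced in [9]. General constructions use strong assumptions on graded encodings [10], while constructions from learning with errors cover compute-and-compare programs [11,12].

Our decoder adapts sequential decoding of random tree codes [13]. Repetition was combined with list recovery, for a different purpose, in [14]. Lemma A1 combines the extraction technique of [15] with isolation [16]; a similar use appears in [17], and we do not claim the lemma as new. Theorem 3 applies the simulatable-attack method of Wichs [18].

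### 1.3. Plan of the Paper

Section 2 fixes the notation, and Section 3 defines computational refinement. Section 4 gives the direct product theorem and its limit. Section 5 derives the zero–one law, Section 6 applies the results, and Section 7 concludes. The proofs are collected in the appendices.

## 2. Average-Case Refinement and Obfuscation

### 2.1. Channels and Vulnerability

A channel $C$ is a stochastic matrix, and $C(x)$ denotes its output on input $x$. For a prior $\pi$ and a gain function $g$ with values in $[0,1]$, the prior and posterior vulnerabilities are

$$V_g(\pi)=\max_w\sum_x\pi_x\,g(w,x),\qquad V_g[\pi,C]=\sum_z\max_w\sum_x\pi_xC_{x,z}\,g(w,x).$$

Thus $V_g[\pi,C]$ is the expected gain of the best unbounded attacker who observes $C(x)$.

We write $A\sqsubseteq^{\rm avg}B$ if $B=AR$ for a channel $R$. This holds if and only if $V_g[\pi,B]\le V_g[\pi,A]$ for all $\pi$ and $g$ [2,4]. We write $A\sqsubseteq^{\max}B$ if, under the uniform prior, each posterior of $B$ is a convex combination of posteriors of $A$ [1].

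### 2.2. Efficiency and Assumptions

All objects are indexed by $\lambda$, and all strings have polynomial length. A *mechanism* is a family of channels from a set of strings to strings of a fixed length. It need not be efficiently computable.

*Efficient* means computed by non-uniform, possibly randomized, circuits of polynomial size. The size of a circuit includes its inputs. An efficient gain function is a deterministic circuit that outputs a binary fraction.

We write $P\approx Q$ if every efficient distinguisher has negligible advantage. Suppose that $\approx$ holds for every sequence of choices of some parameter. Taking a nearly worst choice for each $\lambda$ gives one negligible bound for all choices and all distinguishers of a given polynomial size. We use this uniformity throughout.

An *indistinguishability obfuscator* is a probabilistic polynomial-time algorithm $\mathcal O$ that maps each circuit to an equivalent one. We write $\mathcal O_p(C)$ for its output on $C$ padded to size $p$. It must satisfy $\mathcal O_p(C)\approx\mathcal O_p(C')$ for every polynomial $p$ and all equivalent $C,C'$ of size at most $p$. See [19] for a construction.

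Call a polynomially bounded length $k(\lambda)$ *hard* if some efficient deterministic function on $\{0,1\}^k$ cannot be efficiently inverted, on a uniform input, with probability non-negligible in $\lambda$. If one-way functions exist, every such $k\ge\lambda^{\Omega(1)}$ is hard. A one-way function is *exponentially hard* if, for some $c>0$ and all large $k$, circuits of size $2^{ck}$ invert it with probability at most $2^{-ck}$. In that case every such $k=\omega(\log\lambda)$ is hard.

## 3. Computational Refinement

An attacker may care about data that are merely correlated with the input. We therefore use priors on *extended secrets* $\theta=(x,\xi)$. Mechanisms read only $x$, while gain functions read all of $\theta$.

**Definition 1.** *The computational leakage order $A\sqsubseteq^{\rm cmp}_{\mathbb G}B$ holds if, for every prior $\pi$ on extended secrets, every efficient gain function $g$ and every efficient strategy $W$,*

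$$\mathbb E_{\theta\sim\pi}\;g\big(W(B(x)),\theta\big)\le V_g[\pi,A]+{\rm negl}(\lambda).$$

Like the orders in [1], this one has a structural counterpart.

**Definition 2.** *Computational refinement $A\sqsubseteq^{\rm cmp}B$ holds if there is a mechanism $R$, not necessarily efficient, such that $(AR)(x)\approx B(x)$ for every sequence of inputs $x$.*

**Theorem 1.** *The relations $\sqsubseteq^{\rm cmp}$ and $\sqsubseteq^{\rm cmp}_{\mathbb G}$ are equal.*

This follows from the minimax theorem and needs no assumption. It only says that a failure of refinement gives some attacker a small advantage. The next section provides the tool for amplifying it.

## 4. Hiding Repeated Tests

### 4.1. A Direct Product Theorem

The definition of iO applies only to equivalent circuits. An evasive circuit may accept exponentially many inputs, so the definition does not directly compare it with the zero circuit. The following theorem makes that comparison possible. We write $\bot$ both for a rejection symbol and for the circuit that always returns it.

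**Theorem 2.** *Assume iO. Let $s,m,b$ be positive integer functions of $\lambda$ such that $s$, $m$ and $2^b$ are polynomially bounded and $bm$ is hard. There is a polynomial $p$ with the following property.*

*Let $r=(r_1,\dots,r_m)$ consist of independent random strings with arbitrary distributions. Let $T_1,\dots,T_m$ and $G$ be circuits of size at most $s$ such that:*

1. *$\Pr_{r_j}[T_j(w,r_1,\dots,r_j)=1]\le2^{-b-4}$ for all $j$, all $w$ and all possible values of $r_1,\dots,r_{j-1}$;*
2. *$G(w,r)=\bot$ whenever $T_j(w,r_1,\dots,r_j)=0$ for some $j$.*

*Then $\mathcal O_p(G(\cdot,r))\approx\mathcal O_p(\bot)$.*

The proof places $r$ on a random path in a tree of depth $m$ and degree $2^b$, whose nodes are labelled with other samples. For every $w$, the tests prune this tree to polynomial width. A circuit can therefore list all paths that would accept $w$, without knowing which path is real. The only remaining secret is the name of that path, and a single random name can be hidden.

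**Corollary 1.** *Assume iO. Let $C_1,\dots,C_m$ be polynomially many independent random circuits of polynomial size, and let $\mu=\max_{j,w}\Pr[C_j(w)=1]$. For a polynomial $p$ independent of their distributions,*

$$\mathcal O_p(C_1\wedge\dots\wedge C_m)\approx\mathcal O_p(0)$$

*in each of the following cases:*

1. *one-way functions exist, $m\ge\lambda^{\Omega(1)}$, and $\mu$ is at most a fixed constant below $1$;*
2. *exponentially hard one-way functions exist, $m\to\infty$, and $\mu$ is negligible.*

The circuits may read the same input or disjoint parts of it.

### 4.2. A Constant Number of Tests

Fix a constant $m$ and any obfuscator that preserves functionality. Call a pair of oracles $({\sf Sample},{\sf Test})$ an *attack* if:

- $\sf Sample$ maps a uniform $\lambda$-bit seed to a polynomial-size circuit that accepts each fixed input with probability at most $2^{-\lambda/2}$;
- for independent samples $C_1,\dots,C_m$, $\sf Test$ distinguishes the obfuscation of $C_1(w_1)\wedge\dots\wedge C_m(w_m)$ from that of the zero circuit with advantage at least $1/2$.

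**Theorem 3.** *Suppose that a polynomial-time oracle machine, given any attack at parameter $\lambda$, wins an interactive game with probability at least $\rho(\lambda)$. The challenger may be unbounded but has no access to the oracles. Then a polynomial-time machine without oracles wins the game with probability at least $\rho(\lambda)-{\rm negl}(\lambda)$.*

So a black-box reduction of this form, for constant $m$, would refute the assumption on which it is based.

## 5. Replacement in a Context

**Definition 3.** *A (non-adaptive) context is a mechanism $K$ that maps a secret $\sigma\in\{0,1\}^\lambda$ to polynomially many inputs $x_1,\dots,x_n$ and a public string $o$. For a mechanism $M$, called with independent randomness each time, we set*

$$K[M](\sigma)=\big(M(x_1),\dots,M(x_n),o\big).$$

**Definition 4.** *For a constant $\varepsilon\ge0$, $K[M]$ is* $\varepsilon$-private *if every efficient $D$ satisfies*

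$$\Pr[D(K[M](\sigma))=1]\le e^{\varepsilon}\Pr[D(K[M](\sigma'))=1]+{\rm negl}(\lambda)$$

*for all $\sigma,\sigma'$ that differ in one position. It is $\varepsilon$-private* with preprocessing *if this remains true after any mechanism, however inefficient, is applied to $(M(x_1),\dots,M(x_n))$.*

The first notion is the indistinguishability-based computational DP of [6]. The second is stronger, since only the public string is protected by the adversary's limited time.

We say that $K[M]$ *discloses the secret* on a set of values of $\lambda$ if, for all large $\lambda$ in that set, an efficient algorithm recovers every $\sigma$ from $K[M](\sigma)$ with probability at least $1-2^{-\lambda}$.

**Theorem 4.** *Assume iO and one-way functions. Let $\pi$ be a prior on extended secrets and $g$ an efficient gain function. Let $\tau\ge0$ and $\delta\ge1/{\rm poly}(\lambda)$ be rationals of polynomial length. There is a context $K$, depending only on these data and efficient given samples from $\pi$, such that:*

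1. *for every $A$ with $V_g[\pi,A]\le\tau$, $K[A]$ is $0$-private with preprocessing;*
2. *for every $B$ on which an efficient strategy has expected gain at least $\tau+\delta$, $K[B]$ discloses the secret.*

*Each conclusion holds along any infinite set of $\lambda$ on which its hypothesis holds.*

Together with Theorem 1, this gives the main result.

**Theorem 5 (Zero–one law).** *Assume iO and one-way functions. For any mechanisms $A$ and $B$ with the same inputs, exactly one of the following holds.*

1. *$A\sqsubseteq^{\rm cmp}B$, and for every context $K$ and every $\varepsilon$, if $K[A]$ is $\varepsilon$-private with preprocessing, then $K[B]$ is $\varepsilon$-private.*
2. *There is a context $K$, efficient given samples from a prior, such that $K[A]$ is $0$-private with preprocessing and $K[B]$ discloses the secret for infinitely many $\lambda$.*

*If $A$ has polynomially many possible outputs, the words "with preprocessing" may be deleted from both cases.*

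## 6. Application: Comparing Mechanisms

### 6.1. Comparison with All DP Mechanisms

The context in Theorem 4 does not depend on $A$, so it can separate $B$ from a whole class. Fix $\varepsilon$ and an adjacency relation on inputs. Following [6], $B$ is *simulation-based $\varepsilon$-DP* if some statistically $\varepsilon$-DP mechanism $M$ satisfies $M(x)\approx B(x)$ for every sequence of inputs.

**Corollary 2.** *Assume iO and one-way functions. A mechanism $B$ fails to be simulation-based $\varepsilon$-DP if and only if a single context $K$ has both of the following properties: $K[A]$ is $0$-private with preprocessing for every statistically $\varepsilon$-DP mechanism $A$, and $K[B]$ discloses the secret for infinitely many $\lambda$.*

### 6.2. Small and Large Alphabets

On fixed matrices, the law selects the strongest of the three orders in [1].

**Corollary 3.** *For fixed finite channels, $\sqsubseteq^{\rm cmp}$ equals $\sqsubseteq^{\rm avg}$. Assuming iO and one-way functions, if $A\not\sqsubseteq^{\rm avg}B$, then case 2 of Theorem 5 holds with an efficient context and for all large $\lambda$.*

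The next two propositions justify the examples.

**Proposition 1.** *In Example 1, $A\sqsubseteq^{\max}B$ and $A\not\sqsubseteq^{\rm avg}B$. For every context $K$, each statistical $(\varepsilon,\delta)$-DP guarantee of $K[A]$ also holds for $K[B]$.*

**Proposition 2.** *In Example 2:*

1. *Under the uniform prior, some efficient gain function has $V_g[\pi,A]\le\frac12+2^{-\lambda-1}$, while an efficient strategy on $B$ gains $1-2^{-3\lambda}$.*
2. *For every channel $P$ with at most $2^{\lambda/4}$ inputs, there is a channel $R$ such that corresponding rows of $PAR$ and $PB$ are within total variation distance $2^{1-\lambda/4}$.*
3. *For every channel $S$ with at most $2^{\lambda/4}$ outputs, there is a channel $R$ for which the same bound holds between $ARS$ and $BS$.*

By part 1, Theorem 4 gives an efficient separating context. By parts 2 and 3, reducing the pair to small alphabets destroys the gap on which that context relies.

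### 6.3. Keys from Noisy Secrets

Theorem 2 also protects a key with a noisy reading, the task of a fuzzy extractor [20].

**Corollary 4.** *Assume iO and one-way functions, and let $\sim$ be any efficient closeness relation. Consider readings with polynomially many blocks $x_j=f_j(r_1,\dots,r_j)$, $j\le m$, where $m\ge\lambda^{\Omega(1)}$, the $f_j$ are efficient and the $r_j$ are independent. Suppose that $\Pr[w\sim x_j\mid r_1,\dots,r_{j-1}]\le1/32$ for all $w$, $j$ and earlier values. Then the suitably padded obfuscation of "return the key if $w_j\sim x_j$ for every $j$" hides an independently chosen key.*

The construction uses only a bound on the size of the source, and no other knowledge of its distribution.

### 6.4. Discussion

Preprocessing cannot be dropped from Theorem 5 in general. If $A$ outputs a perfectly binding commitment to $x$ and $B$ outputs $x$, then $B$ is an inefficient post-processing of $A$, and ordinary computational privacy is not inherited. We do not characterize replacement for mechanisms $A$ whose own privacy is only computational.

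The prior supplied by Theorem 1 need not be efficiently samplable. When a samplable prior witnesses the failure, as in both examples, the context is fully efficient.

Theorem 4 also needs strong cryptography. Let $g$ be the verifier of an NP statement, with $\tau=0$ and $\delta=1$. The public string is then a witness encryption [21] of $\sigma$.

## 7. Conclusions

Assuming iO and one-way functions, a failure of computational refinement can always be amplified into total disclosure in some context, for infinitely many $\lambda$, however large the alphabets are. Conversely, refinement transfers every computational DP guarantee that tolerates preprocessing. The reason is that obfuscation hides repeated evasive tests of any form. It remains open to obtain such a law when the attacker on $A$ is also efficient at every stage.

## Appendix A. Proof of the Result about Computational Refinement

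**Proof of Theorem 1.** Suppose that $R$ witnesses $A\sqsubseteq^{\rm cmp}B$. For fixed $\theta$, the test that accepts $y$ with probability $g(W(y),\theta)$ is efficient. Replacing $B(x)$ by $(AR)(x)$ therefore changes the expected gain negligibly, uniformly in $\theta$. Applying $R$ and then $W$ is a strategy on $A$, so it gains at most $V_g[\pi,A]$.

Conversely, assume $A\sqsubseteq^{\rm cmp}_{\mathbb G}B$, and let $B$ have outputs in $\{0,1\}^\ell$. For each large integer $c$, define

$$\Delta_c=\min_R\max_{x,D}\Big(\Pr[D(B(x))=1]-\Pr[D((AR)(x))=1]\Big).\tag{A1}$$

Here $R$ ranges over channels into $\{0,1\}^\ell$, and $D$ over deterministic circuits of size at most $\lambda^c$.

Regard $(x,D)$ as an extended secret, with the efficient gain function $g(w,(x,D))=D(w)$. The expression in (A1) is affine in $R$, which ranges over a polytope. The minimax theorem gives

$$\Delta_c=\max_\pi\Big(\mathbb E_{(x,D)\sim\pi}\,D(B(x))-V_g[\pi,A]\Big).$$

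The hypothesis, with $W$ the identity, shows that $\Delta_c$ is negligible.

Choose increasing $\lambda_c$ such that $\Delta_c\le\lambda^{-c}$ for $\lambda\ge\lambda_c$. For $\lambda_c\le\lambda<\lambda_{c+1}$, let $R$ attain (A1). The exponent $c$ now tends to infinity with $\lambda$. Hence any efficient distinguisher and its negation, with their coins fixed, eventually have size at most $\lambda^c$. The advantage is then at most $\lambda^{-c}$, which is negligible. ∎

## Appendix B. Proofs of the Results about Repeated Tests

Let $I_\alpha$ be the circuit that accepts only $\alpha$.

**Lemma A1.** *Assume iO, and let $k$ be hard. For some polynomial $p_0$ and uniform $\alpha\in\{0,1\}^k$, we have $\mathcal O_{p_0}(I_\alpha)\approx\mathcal O_{p_0}(0)$.*

**Proof.** Let $f$ witness the hardness of $k$, and let $p_0$ bound the size of all circuits obfuscated below. For an efficient $D$, put

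$$d_\alpha=\Pr[D(\mathcal O_{p_0}(I_\alpha))=1],\qquad d=\Pr[D(\mathcal O_{p_0}(0))=1].$$

If the lemma fails, then after possibly negating $D$ we have $\mathbb E_\alpha d_\alpha\ge d+\gamma$ for infinitely many $\lambda$, with $\gamma$ inverse-polynomial. The set $\Gamma=\{\alpha:d_\alpha\ge d+\gamma/2\}$ then has density at least $\gamma/2$.

We invert $f$ on a challenge $y$. Choose a uniform $i\in\{1,\dots,k+1\}$ and a uniform affine map $h:\mathbb F_2^k\to\mathbb F_2^i$. Let $C(a)=1$ if and only if $f(a)=y$ and $h(a)=0$. For each $j\le k$, estimate the probability that $D$ accepts an obfuscation of $a\mapsto C(a)\wedge a_j$, with accuracy $\gamma/8$ and failure probability $2^{-\lambda}$. Set output bit $j$ to $1$ if the estimate exceeds $d+\gamma/4$, and to $0$ otherwise.

Suppose that $C$ accepts exactly one point $\alpha$, and that $\alpha\in\Gamma$. The $j$-th circuit is equivalent to $I_\alpha$ if $\alpha_j=1$, and to $0$ otherwise. By iO, the procedure outputs $\alpha$ except with negligible probability.

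Let $Y=f^{-1}(y)$. One choice of $i$ satisfies $2|Y|\le2^i<4|Y|$. For that choice, pairwise independence shows that each $\alpha\in Y$ is the only accepted point with probability at least

$$2^{-i}\big(1-|Y|2^{-i}\big)\ge\frac1{8|Y|}.$$

The expectation of $|Y\cap\Gamma|/|Y|$ over the challenge equals the density of $\Gamma$. We therefore invert $f$ with probability at least $\gamma/(16(k+1))-{\rm negl}(\lambda)$, a contradiction. ∎

**Proof of Theorem 2.** Put $\mu=2^{-b-4}$ and $L=s+\lambda$. Let $q$ be the least power of two with $q\ge3L/\mu$. Both $L$ and $q$ are polynomially bounded.

*Step 1: tables.* For each $j$, fill a table $t_j[1],\dots,t_j[q]$ with independent copies of $r_j$. Fix $j$ and a value of $(w,r_1,\dots,r_{j-1})$. By condition 1, the number of entries of $t_j$ that make $T_j$ accept is binomial with mean at most $\mu q$. By the Chernoff bound, it exceeds $2\mu q$ with probability at most $e^{-\mu q/3}\le2^{-L}$.

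There are at most $2^s$ such values for each $j$. Thus, except with probability $m2^{-\lambda}$, the tables are *good*: for all $j$ and all such values, at most a fraction $2^{-b-3}$ of the entries of $t_j$ make $T_j$ accept.

*Step 2: the tree.* Independently of the tables and of each other, choose $L$-wise independent functions

$$h_j:(\{0,1\}^b)^j\to\{1,\dots,q\},\qquad j=1,\dots,m.$$

Truncated random polynomials of degree below $L$ over a large enough binary field provide such functions with polynomial-size circuits. For a node $a=(a_1,\dots,a_j)$ and $i\le j$, set

$$r_i(a)=t_i[h_i(a_1,\dots,a_i)].$$

Let $\Lambda_0(w)$ contain only the empty node, and define

$$\Lambda_j(w)=\big\{a:(a_1,\dots,a_{j-1})\in\Lambda_{j-1}(w),\ T_j(w,r_1(a),\dots,r_j(a))=1\big\}.$$

*Step 3: all lists are short.* Fix good tables, an input $w$, and $h_1,\dots,h_{j-1}$ such that $|\Lambda_{j-1}(w)|\le L$. There are at most $2^bL$ candidates for $\Lambda_j(w)$. A candidate $a$ survives exactly when $h_j(a)$ lies in an already determined set of density at most $2^{-b-3}$. By $L$-wise independence,

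$$\Pr_{h_j}\big[|\Lambda_j(w)|\ge L\big]\le\binom{2^bL}{L}2^{-(b+3)L}\le(e/8)^L\le2^{-L}.$$

Take a union bound over $w$ and over the first level at which the list exceeds $L$. Together with Step 1, this shows that, except with probability $2m2^{-\lambda}$,

$$|\Lambda_j(w)|\le L\quad\text{for all }j\text{ and all }w.\tag{A2}$$

*Step 4: the decoder.* For a circuit $J$ on $bm$ bits, define a circuit $P[J]$ that contains the tables and the hash functions. On input $w$, it computes $\Lambda_1(w),\dots,\Lambda_m(w)$ in order, and returns $\bot$ if a list exceeds size $L$. It then looks for the first $a\in\Lambda_m(w)$ with $J(a)=1$. It returns $G(w,r(a))$ if there is one, and $\bot$ otherwise.

Take $p_0$ from Lemma A1 with $k=bm$. Choose a polynomial $p$ that bounds the sizes of $G(\cdot,r)$ and of $P[J]$ for every output $J$ of $\mathcal O_{p_0}$. This choice does not depend on the distributions or on the particular circuits.

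*Step 5: hybrids.* Let $\alpha\in\{0,1\}^{bm}$ be uniform and independent of everything else. We claim that

$$\begin{aligned}\mathcal O_p(G(\cdot,r))&\equiv\mathcal O_p\big(G(\cdot,r(\alpha))\big)\\&\approx\mathcal O_p\big(P[\mathcal O_{p_0}(I_\alpha)]\big)\\&\approx\mathcal O_p\big(P[\mathcal O_{p_0}(0)]\big)\\&\approx\mathcal O_p(\bot).\end{aligned}$$

The first line is an equality of distributions. Indeed, given $\alpha$ and the hash functions, $r(\alpha)$ consists of one fixed entry from each table.

For the second line, assume (A2). If $\alpha\in\Lambda_m(w)$, both circuits return $G(w,r(\alpha))$. Otherwise some test rejects $(w,r(\alpha))$, and both return $\bot$, the first by condition 2. The circuits are therefore equivalent, and iO applies.

The third line follows from Lemma A1. The tables and hash functions are independent of $\alpha$, so they can be fixed as advice to the distinguisher. In particular, the $r_j$ need not be efficiently samplable.

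The last line follows from iO, because $P[\mathcal O_{p_0}(0)]$ always returns $\bot$. ∎

**Proof of Corollary 1.** In case 1, form groups of a constant number of circuits, so that each group accepts any fixed input with probability at most $1/32$. Add leftover circuits to the last group. Let $r_j$ describe group $j$, let $T_j$ evaluate its conjunction, and take $b=1$.

In case 2, let $r_j$ describe $C_j$, let $T_j$ evaluate it, and take $b=\lceil\log_2\lambda\rceil$. Then $\mu\le2^{-b-4}$ for large $\lambda$, and $bm=\omega(\log\lambda)$ is hard.

In both cases, apply Theorem 2 with $G=\bigwedge_jT_j$ and $\bot=0$. The circuit $G(\cdot,r)$ is equivalent to $C_1\wedge\dots\wedge C_m$, so one more use of iO finishes the proof. ∎

**Proof of Theorem 3.** Put $t=m\lambda$. Let $F$ be a random function that maps each seed $u$ to points $F_0(u),\dots,F_t(u)\in\{0,1\}^\lambda$. Let $H$ be an independent random function that maps each circuit description to $t$ such points.

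${\sf Sample}(u)$ returns a circuit accepting exactly $F_0(u),\dots,F_t(u)$.

For a circuit $P$ on $m$ blocks of $\lambda$ bits and a tuple of seeds $(u_1,\dots,u_m)$, let $P_i(w)$ be the value of $P$ at $(F_0(u_1),\dots,F_0(u_m))$ with block $i$ replaced by $w$. The tuple *passes* if, for every $i$, the function $P_i$ equals $1$ on $F_1(u_i),\dots,F_t(u_i)$ and equals $0$ on all points of $H(P)$. ${\sf Test}(P)$ accepts if some tuple passes.

*These oracles form an attack with overwhelming probability.* The number of occurrences of a fixed $w$ in the table of $F$ is binomial with mean $t+1$. It exceeds $6(t+1)$ with probability at most $2^{-6(t+1)}$. By a union bound, with overwhelming probability every $w$ is accepted for at most a fraction $6(t+1)2^{-\lambda}$ of the seeds. This is below $2^{-\lambda/2}$ for large $\lambda$.

$\sf Test$ rejects every circuit that computes zero. For an obfuscated conjunction $P$, the true tuple passes unless $H(P)$ meets one of the $m$ accepting sets. This happens with probability at most $mt(t+1)2^{-\lambda}$. By Markov's inequality, the advantage is at least $1/2$ for all but a negligible fraction of $(F,H)$.

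*The oracles can be simulated.* Sample $F$ and $H$ lazily, and let $\sf Test$ search only tuples of seeds already queried to $\sf Sample$. If the reduction makes $Q$ queries, there are at most $Q^m$ such tuples. Since $m$ is constant, the simulation takes polynomial time.

The simulated and real runs agree unless, at the first query of some $P$, a tuple containing an unqueried seed passes. At that moment of the simulated run, $H(P)$ and the values of $F$ on unqueried seeds are independent of the view.

Fix a tuple with $u_i$ unqueried, and condition on $F_0(u_1),\dots,F_0(u_m)$. Let $\beta$ be the fraction of inputs that $P_i$ accepts. The tuple passes with probability at most $\beta^t(1-\beta)^t\le4^{-t}$. The two runs therefore differ with probability at most $Q\,2^{m\lambda}4^{-t}=Q\,2^{-m\lambda}$. Running the reduction with the simulator gives the required machine. ∎

## Appendix C. Proofs of the Results about Replacement

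**Proof of Theorem 4.** Put $m=\lambda$ and $N=\lceil9\lambda/\delta^2\rceil$. The context draws independent $\theta_{j,i}=(x_{j,i},\xi_{j,i})\sim\pi$ for $j\le m$ and $i\le N$. For an array of actions $w=(w_{j,i})$, let $T_j$ accept when

$$\frac1N\sum_{i=1}^Ng(w_{j,i},\theta_{j,i})\ge\tau+\frac{2\delta}3.$$

Let $G$ return $\sigma$ if all tests accept, and $\bot$ otherwise. The context calls the mechanism on every $x_{j,i}$ and publishes $o=\mathcal O_p(G(\cdot,\theta))$. Here $p$ comes from Theorem 2 with $b=1$.

*Part 2.* Apply the given strategy to each output of $B$, and run $o$ on the resulting actions. The gains are independent, lie in $[0,1]$ and have mean at least $\tau+\delta$. By Hoeffding's inequality, each test rejects with probability at most $e^{-2N\delta^2/9}\le e^{-2\lambda}$. So $\sigma$ is recovered except with probability $\lambda e^{-2\lambda}\le2^{-\lambda}$.

*Part 1.* Let $z_{j,i}=A(x_{j,i})$, and let $v(z_{j,i})$ be the vulnerability of the posterior on $\theta_{j,i}$. These values are independent, lie in $[0,1]$ and have mean $V_g[\pi,A]\le\tau$. By Hoeffding's inequality, except with probability $\lambda e^{-2\lambda}$,

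$$\frac1N\sum_iv(z_{j,i})\le\tau+\frac\delta3\quad\text{for every }j.\tag{A3}$$

Fix an array $z$ satisfying (A3). Given $z$, the $\theta_{j,i}$ remain independent. For every fixed $w$, the conditional mean of $g(w_{j,i},\theta_{j,i})$ is at most $v(z_{j,i})$. A further use of Hoeffding's inequality shows that $T_j$ accepts $w$ with conditional probability at most $e^{-2\lambda}$, which is below $2^{-5}$ for $\lambda\ge2$.

Apply Theorem 2 to the conditional distributions of $r_j=(\theta_{j,1},\dots,\theta_{j,N})$. It gives $o\approx\mathcal O_p(\bot)$, uniformly in $z$ and $\sigma$. For any preprocessing $S$, the string $S(z)$ is independent of $o$ given $z$, so it can be fixed as advice. Averaging over $z$ yields

$$(S(z),o)\approx(S(z),\mathcal O_p(\bot)).$$

The right-hand side does not depend on $\sigma$, which proves part 1. All estimates are uniform and apply to each $\lambda$ separately, which gives the last sentence of the theorem. ∎

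**Proof of Theorem 5.** Suppose that $R$ witnesses $A\sqsubseteq^{\rm cmp}B$. Condition on the output $(x_1,\dots,x_n,o)$ of $K$. Replace $B(x_i)$ by $(AR)(x_i)$ one position at a time, fixing the other positions as advice. This gives $K[B](\sigma)\approx K[AR](\sigma)$, uniformly in $\sigma$. Since $K[AR]$ is obtained from $K[A]$ by preprocessing, case 1 follows.

Suppose instead that $A\not\sqsubseteq^{\rm cmp}B$. Theorem 1 gives $\pi$, $g$, $W$ and $\delta=\lambda^{-c}$ such that $W$ gains at least $V_g[\pi,A]+2\delta$ on $B$ for infinitely many $\lambda$. For these $\lambda$, round $V_g[\pi,A]$ up to a multiple $\tau$ of $\delta$, and use the context of Theorem 4. For all other $\lambda$, let the context be constant. This gives case 2.

The cases exclude each other, because a system that discloses its secret is not $0$-private.

Finally, let $A$ have polynomially many outputs. Case 2 remains true without preprocessing, so it suffices to reconsider case 1. Fix an efficient $D$ attacking $K[B]$ and a constant $c$. Replace each row of $R$ by the uniform distribution on a list of samples from that row, with length a power of two. By Hoeffding's inequality and a union bound over circuits, some lists of polynomial length preserve, to within $\lambda^{-c}/n$, the acceptance probability of every circuit obtained from $D$ by fixing its coins and all but one position.

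The resulting channel $R'$ is a polynomial-size table. Hence applying $R'$ to each output and then running $D$ is an efficient attack on $K[A]$. The same hybrid argument gives the privacy inequality for $K[B]$ with additive error $(1+e^\varepsilon)\lambda^{-c}+{\rm negl}(\lambda)$. As $c$ was arbitrary, the error is negligible. ∎

## Appendix D. Proofs of the Results about the Applications

**Proof of Corollary 2.** If an $\varepsilon$-DP mechanism $M$ simulates $B$, then $M\sqsubseteq^{\rm cmp}B$. By case 1 of Theorem 5, no such context exists.

Otherwise, in (A1) replace the channels $AR$ by the polytope of all $\varepsilon$-DP channels into $\{0,1\}^\ell$. Some $\Delta_c$ is non-negligible, since otherwise the last paragraph of Appendix A would produce a simulating mechanism. By minimax, there is a prior $\pi$ under which the output of $B$ gains $\Delta_c$ more than the output of any channel in this polytope.

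DP is closed under post-processing. The largest gain in the polytope therefore bounds $V_g[\pi,A]$ for every $\varepsilon$-DP mechanism $A$. Apply Theorem 4 as in the proof of Theorem 5. ∎

**Proof of Corollary 3.** Clearly $\sqsubseteq^{\rm avg}$ implies $\sqsubseteq^{\rm cmp}$. If $A\not\sqsubseteq^{\rm avg}B$, then $V_g[\pi,B]>V_g[\pi,A]$ for some fixed $\pi$ and $g$. By continuity, their entries can be taken to be binary fractions. We give gain zero to strings that encode no action.

The prior, the gain function and the optimal strategy on $B$ are now efficient, and the gap is constant. Theorem 1 gives $A\not\sqsubseteq^{\rm cmp}B$, and Theorem 4 gives the context. ∎

**Proof of Proposition 1.** Column $1$ of $B$ is the sum of columns $1$, $5$ and $6$ of $A$, and the other columns are symmetric. Normalizing these sums gives $A\sqsubseteq^{\max}B$. Under the uniform prior, the guessing probabilities are $45/108$ for $A$ and $48/108$ for $B$, so $A\not\sqsubseteq^{\rm avg}B$.

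Every nontrivial event for $B$ is a singleton or the complement of one. It therefore has the same probability, on all inputs, as some event for $A$. By convexity, every $f\in[0,1]^3$ has an $f'\in[0,1]^7$ with $Bf=Af'$.

Given a randomized test on $K[B]$, apply this conversion to its first position, separately for each value of the other positions and of $o$. Repeat for the remaining positions. The result is a test on $K[A]$, possibly inefficient, with the same acceptance probability on every secret. Hence every statistical DP inequality transfers. ∎

**Proof of Proposition 2.** Let $E=\{(v_1,v_2,v_1v_2):v_1,v_2\in\mathbb F\}$.

*Part 1.* Set $g((u,c),x)=1$ if $u\ne0$ and $c=\langle u,x\rangle$, and $0$ otherwise. The output of $B$ gains $1-2^{-3\lambda}$.

Given $A(x)=z$, the secret is uniform on $z+E$. A nonzero binary linear form takes the values ${\rm Tr}(c_1v_1+c_2v_2+c_3v_1v_2)$ on $E$, for some nonzero $(c_1,c_2,c_3)\in\mathbb F^3$. If $c_3=0$, it is unbiased. Otherwise, averaging its sign over $v_2$ gives zero unless $v_1=c_2/c_3$, so its bias is at most $2^{-\lambda}$. This proves the bound on $V_g[\pi,A]$.

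*A simulator.* For $d\ne0$, the point $(v_1,v_2,v_1v_2)+d$ belongs to $E$ exactly when

$$d_2v_1+d_1v_2=d_3+d_1d_2.$$

This has probability at most $2^{-\lambda}$.

Let $U$ be the uniform distribution on pairs $(u,c)$. For a set $H$ of secrets, let $B_H$ have row $B(x)$ for $x\in H$, and row $U$ elsewhere. Define $R_H(z)$ to sample $B(x')$ if $x'$ is the unique element of $H\cap(z+E)$, and to sample $U$ if there is no unique element. By a union bound, the rows of $AR_H$ are within total variation distance $|H|2^{-\lambda}$ of those of $B_H$.

Put $\eta=2^{-\lambda/4}$. It now suffices to find $H$ with $|H|\le\eta^{-3}$ such that replacing $B$ by $B_H$ changes each relevant row by at most $\eta$ in $\ell_1$ norm. The total variation error is then at most $\eta+\eta/2\le2\eta$.

*Part 2.* Let $H$ contain each secret to which some row of $P$ gives mass above $\eta^2$. Then $|H|\le\eta^{-3}$. Let $\nu$ be a row of $P$ restricted to the complement of $H$. By Cauchy–Schwarz and Parseval, the change in that row has $\ell_1$ norm

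$$\mathbb E_u\Big|\sum_x\nu_x(-1)^{\langle u,x\rangle}\Big|\le\|\nu\|_2\le\eta.$$

*Part 3.* For an output $y$ of $S$, put $f_y(u)=\frac12\big(S_{(u,0),y}-S_{(u,1),y}\big)$. Then $\sum_yf_y(u)^2\le1$, and

$$(BS)_{x,y}-(US)_y=\mathbb E_u\,f_y(u)(-1)^{\langle u,x\rangle}.$$

Since $S$ has at most $\eta^{-1}$ outputs, Cauchy–Schwarz and Parseval give

$$\sum_x\|(BS)(x)-US\|_1^2\le\eta^{-1}\sum_y\mathbb E_uf_y(u)^2\le\eta^{-1}.$$

Thus $H=\{x:\|(BS)(x)-US\|_1>\eta\}$ has at most $\eta^{-3}$ elements, as required. ∎

**Proof of Corollary 4.** Fix the key. Apply Theorem 2 with $b=1$, where $T_j$ checks $w_j\sim f_j(r_1,\dots,r_j)$ and $G$ returns the key if all tests accept. The published circuit is equivalent to $G(\cdot,r)$. By iO and Theorem 2, its obfuscation is indistinguishable from $\mathcal O_p(\bot)$, which does not depend on the key. ∎

## References

1. Chatzikokolakis, K.; Fernandes, N.; Palamidessi, C. Refinement orders for quantitative information flow and differential privacy. *J. Cybersecur. Priv.* **2021**, *1*, 40–77.
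2. Blackwell, D. Equivalent comparisons of experiments. *Ann. Math. Stat.* **1953**, *24*, 265–272.
3. Alvim, M.S.; Chatzikokolakis, K.; Palamidessi, C.; Smith, G. Measuring information leakage using generalized gain functions. CSF 2012.
4. McIver, A.; Morgan, C.; Smith, G.; Espinoza, B.; Meinicke, L. Abstract channels and their robust information-leakage ordering. POST 2014.
5. Bertschinger, N.; Rauh, J. The Blackwell relation defines no lattice. ISIT 2014.
6. Mironov, I.; Pandey, O.; Reingold, O.; Vadhan, S. Computational differential privacy. CRYPTO 2009.
7. Ishai, Y.; Korb, A.; Lou, P.; Sahai, A. Beyond the Csiszár–Körner bound: Best-possible wiretap coding via obfuscation. CRYPTO 2022; ePrint 2022/343.
8. Ishai, Y.; Jain, A.; Lou, P.; Sahai, A.; Zhandry, M. Computational wiretap coding from indistinguishability obfuscation. CRYPTO 2023; ePrint 2023/1270.
9. Barak, B.; Bitansky, N.; Canetti, R.; Kalai, Y.T.; Paneth, O.; Sahai, A. Obfuscation for evasive functions. TCC 2014.
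10. Bitansky, N.; Canetti, R.; Kalai, Y.T.; Paneth, O. On virtual grey box obfuscation for general circuits. CRYPTO 2014.
11. Goyal, R.; Koppula, V.; Waters, B. Lockable obfuscation. FOCS 2017.
12. Wichs, D.; Zirdelis, G. Obfuscating compute-and-compare programs under LWE. FOCS 2017.
13. Wozencraft, J.M. *Sequential Decoding for Reliable Communication*. Sc.D. Thesis, MIT, 1957.
14. Holmgren, J.; Lombardi, A.; Rothblum, R.D. Fiat–Shamir via list-recoverable codes. STOC 2021.
15. Boyle, E.; Chung, K.-M.; Pass, R. On extractability obfuscation. TCC 2014.
16. Valiant, L.G.; Vazirani, V.V. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* **1986**, *47*, 85–93.
17. Bitansky, N.; Paneth, O.; Wichs, D. Perfect structure on the edge of chaos. TCC 2016-A.
18. Wichs, D. Barriers in cryptography with weak, correlated and leaky sources. ITCS 2013.
19. Jain, A.; Lin, H.; Sahai, A. Indistinguishability obfuscation from well-founded assumptions. STOC 2021.
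20. Fuller, B.; Reyzin, L.; Smith, A. When are fuzzy extractors possible? ASIACRYPT 2016.
21. Garg, S.; Gentry, C.; Sahai, A.; Waters, B. Witness encryption and its applications. STOC 2013.
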